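# Induction of the Effects of Actions from Incomplete Narratives by Horn Deduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otero reduced the induction of one effect under inertia to monotonic induction, with an efficiency guarantee for complete narratives. We induce all effects jointly, from noise-free narratives in which the target fluents may be unobserved for any number of steps. If preconditions mention only fluents given by the narrative, and conflicts between effects are settled by a fixed priority, the solutions correspond one-to-one to the models of a Horn program, and one can be found in polynomial time. We then classify all finite-state formalisms with inertia, the candidate laws being listed in the input. Each fixed formalism lies in one of three classes, and its class is decidable. In the first, the one-to-one correspondence holds. In the second, existence of a solution is NP-complete, but a Horn program on tuples of laws predicts with polynomially many mistakes. In the third no such translation exists, and efficient prediction is impossible under a local pseudorandom generator assumption.

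## 1 Preliminaries

We are given narratives of a dynamic system, and we look for action laws that, together with inertia, account for what was observed. Inertia makes this a nonmonotonic induction problem. Otero [1] showed how to replace it by a monotonic one. His correspondence treats one effect literal at a time, and reads the complementary literal from the evidence instead of deriving it. His efficiency result requires complete narratives.

We remove both restrictions (Proposition 5) and determine for which treatments of inertia a correspondence with Horn programs exists (Corollary 3). For this purpose the semantics is a parameter of the problem.

**Definition 1** (*Formalism*) A formalism $\Phi$ consists of a finite set $D$ of states, a finite set of atoms, each true or false in each state, a finite set $T$ of effect types, and a map $\delta:D\times 2^T\to D$ satisfying *inertia*: $\delta(d,\emptyset)=d$ for all $d$.

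The subsets of $T$ are called *letters*, and $d\cdot u$ is the state reached from $d$ along the word $u=u_1\cdots u_n$. We identify $u$ with its set of *cells* $\{(t,\tau)\mid\tau\in u_t\}$, so that inclusion and union apply to words of equal length. States may encode many-valued fluents, fluents that are never observed, and fixed indirect effects.

**Definition 2** (*Laws and Narratives*) A law of type $\tau$ is a clause
$$\tau(t)\leftarrow a(t),\,C(t-1),$$
abbreviated $\tau\leftarrow a,C$, where $a$ is an action and $C$ is a possibly empty conjunction of literals on *context fluents*.

A narrative with $n$ steps gives an initial state $d$, a set of actions at each step $1,\dots,n$, a consistent set of context literals at each situation $0,\dots,n-1$, and a word $K$ of length $n$ of *known effects*. A law is *enabled* at $t$ if its action is performed at $t$ and the literals of $C$ are given at $t-1$. For a set $H$ of laws,
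$$u(H)=K\cup\{(t,\tau)\mid\text{some law of }H\text{ of type }\tau\text{ is enabled at }t\}.$$

Context fluents are read from the narrative. All other fluents belong to the state and are derived.

**Definition 3** (*Induction*) A query $q$ is a narrative together with an atom $p$. We put $q(H)=1$ if $p$ is true in $d\cdot u(H)$, and $q(H)=0$ otherwise. An example is a pair $(q,y)$ with $y\in\{0,1\}$. Given a set $L$ of $N$ candidate laws and a finite set $\mathcal E$ of examples, a solution is a set $H\subseteq L$ with $q(H)=y$ for all $(q,y)\in\mathcal E$.

An observation in the middle of a narrative is an example on a prefix of it. No observation is compulsory. Unless stated otherwise, $L$ is listed in the input. The list is of polynomial size when it consists of the laws with a bounded number of preconditions.

**Definition 4** (*Prediction*) Let examples be labelled by an unknown $H^*\subseteq L$. An online predictor answers each query before seeing its label, and a wrong answer is a *mistake*. The formalism is *efficiently predictable* if $q\mapsto q(H^*)$ is PAC learnable under every distribution, in time polynomial in the sizes of $L$ and of the queries and in the inverse error and confidence parameters. The learner may output any polynomial-time predictor.

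The usual action laws give the following formalisms. We write $\bar e$ for the complement of a literal $e$.

**Definition 5** (*Standard Formalisms*) A mode declaration on a set of *target fluents* is a set $E$ of their literals and, for each $e\in E$, a set $\mathrm{Pre}(e)$ of their literals with $e\notin\mathrm{Pre}(e)$. The types are the pairs $(e,\gamma)$ with $e\in E$ and a consistent *guard* $\gamma\subseteq\mathrm{Pre}(e)$. A law of this type stands for
$$e(t)\leftarrow a(t),\,\gamma(t-1),\,C(t-1).$$
The states are the consistent sets of target literals, and the atoms are these literals. In state $d$, a letter *causes* $e$ if it contains some $(e,\gamma)$ with $\gamma\subseteq d$. The next state consists of the caused literals and the literals of $d$ whose complements are not caused. Conflicts are handled in one of two ways.

- In a *priority* formalism, one literal of each fluent is designated its winner. If both are caused, only the winner counts.
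- In the *strict* formalism, causing complementary literals leads permanently to an extra state, in which only an extra atom $\mathit{fail}$ is true.

We write $e$ for the type $(e,\emptyset)$. The condition $e\notin\mathrm{Pre}(e)$ excludes frame axioms. The strict formalism is the stable model semantics of the laws with an axiom $e(t)\leftarrow e(t-1),\mathit{not}\ \bar e(t)$ for every literal. Priority is the rule of the Event Calculus dialect in [2], where initiation overrides termination.

The nonmonotonic problem of [1, Definition 9], on consistent narratives, is a special case. Take a priority formalism with one target fluent, empty guards and winner $e$, and let $L$ contain only laws for $e$. Observations of $\bar e$ after situation 0 are known effects. The context consists of the other fluents and a copy of the observations of $\bar e$. Then $e$ holds at $t$ exactly when a law of $H$ is enabled at $t$, or $e$ held at $t-1$ and $\bar e(t)$ is not observed. Consistency follows from the negative examples.

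Once both literals are induced, the correspondence of [1] cannot keep its form.

**Proposition 1.** *In both kinds of standard formalism there is a problem whose solutions are not those of any monotonic induction problem with the same candidate laws.*

*Proof.* Under monotonic entailment, if $H_1\subseteq H_2\subseteq H_3$ and $H_1,H_3$ are solutions, so is $H_2$. Now let $\neg f$ hold initially and again after the actions $a_1,a_2$, performed in this order. The sets $\emptyset$ and $\{f\leftarrow a_1,\ \neg f\leftarrow a_2\}$ are solutions, and $\{f\leftarrow a_1\}$ is not. ■

## 2 Monotonic Method

What does grow monotonically with the evidence is our knowledge of the laws that must be rejected. The method deduces these rejections. Its input is, for each query, an order in which laws take precedence in determining the answer.

**Definition 6** (*Lists and Degree*) A $k$-list over a finite set $V$ is a sequence $(S_1,b_1),\dots,(S_m,b_m)$, where $S_j\subseteq V$, $|S_j|\le k$, $b_j\in\{0,1\}$, and $S_j$ is empty exactly for $j=m$. Its value on $U\subseteq V$ is $b_j$ for the first $j$ with $S_j\subseteq U$.

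The degree of $\Phi$ is the least $k\ge1$ such that, for all $L$ and $q$, the function $H\mapsto q(H)$ has a $k$-list over $L$. It is infinite if there is no such $k$.

These are the monotone term decision lists of [3]. The next proposition collects standard arguments about them (see [4], [3], [5]). Given a Boolean function on sets, call $S$ *pure* for a family if some member contains $S$ and all members containing $S$ have the same value.

**Proposition 2.** (*Lists*) *Let $g$ be a Boolean function on the subsets of $V$.*

*a) $g$ agrees with a $k$-list on a family $\mathcal U$ iff every nonempty subfamily of $\mathcal U$ has a pure set of size at most $k$.*

*b) For fixed $k$, if $g$ has a $k$-list, one can be computed in polynomial time from the values of $g$ on sets of size at most $2k$.*

*c) Suppose a decision tree computes $g(U)$ by questions "$Q\subseteq U$?" with $Q\ne\emptyset$, and on each path the positively answered sets have a union of size at most $k$. Then $g$ has a $k$-list.*

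*Proof.* a) Given a list, its first set contained in some member of the subfamily is pure. Conversely, append a pure set with its value, delete the members containing it, and repeat until none is left. End with $(\emptyset,0)$ if $\emptyset$ was not chosen. No set is chosen twice.

b) Apply this procedure to the family of sets of size at most $2k$. To compare the result with a $k$-list for $g$ on an arbitrary $U$, let $S,S'$ be the first sets of the two lists contained in $U$. They are also the first sets contained in $S\cup S'$, where the lists agree. So the lists agree on $U$.

c) List the leaves depth first, positive answers first, each with its union and its value. The union of the leaf reached by $U$ is contained in $U$. Any earlier leaf lies below a positive answer to a question that $U$ answers negatively, so its union is not. ■

The degree can be read off the *word functions* of $\Phi$. There is one for each $d,p,n$. It maps a word $u$ of length $n$ to the truth value of $p$ in $d\cdot u$.

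**Proposition 3.** *The degree is at most $k$ iff every word function has a $k$-list over the cells.*

*Proof.* A word function is the function of a query: perform a different action $a_t$ at each step, with no known effects, and take one candidate $\tau\leftarrow a_t$ for each cell.

Conversely, take a $k$-list for the word function underlying $q$. A set $S$ of at most $k$ cells lies in $u(H)$ iff $S\subseteq u(S')$ for some $S'\subseteq H$ with $|S'|\le k$. Replace each entry $(S,b)$ by all entries $(S',b)$ with $S'\subseteq L$, $|S'|\le k$ and $S\subseteq u(S')$. Cut the result after its first empty set. ■

For each nonempty $S\subseteq L$ with $|S|\le k$ we introduce a propositional symbol $\mathit{out}(S)$, meaning that not all laws of $S$ are in the hypothesis. There are $N_k=\sum_{i=1}^k\binom Ni$ symbols. A hypothesis $H$ is represented by
$$\mathrm{Out}(H)=\{\mathit{out}(S)\mid S\not\subseteq H\}.$$

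**Definition 7** (*Rejection Program*) Let $\Phi$ have degree at most $k$. Fix for each query a $k$-list that depends only on the query and on $L$. The program $\Pi(q,y)$ has the clause
$$\mathit{out}(S_j)\leftarrow\mathit{out}(S_1),\dots,\mathit{out}(S_{j-1})$$
for every entry of the list of $q$ with $b_j\ne y$, where $\mathit{out}(\emptyset)$ means $\bot$. The program $\Pi(\mathcal E)$ is the union of these programs over $\mathcal E$.

For any set $Z$ of symbols, let $q[Z]=b_j$ for the first $j$ with $\mathit{out}(S_j)\notin Z$.

The method computes the least model $Z$ of $\Pi(\mathcal E)$, which takes linear time [6], and answers a query $q$ by $q[Z]$.

## 3 Correspondence

We show that this program captures the solutions, and that no other Horn programs on the same symbols have a wider scope.

**Definition 8** (*Horn Translation*) A Horn translation of arity $k$ assigns, for every $L$, a Horn program on the symbols $\mathit{out}(S)$, $|S|\le k$, to every example. Constraints are allowed. It must satisfy two conditions:

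1. $\mathrm{Out}(H)$ is a model of the program of $(q,q(H))$, for every $H\subseteq L$.
2. The programs of $(q,0)$ and $(q,1)$ have no common model.

Thus a hypothesis satisfies the translation of its own consequences, and contradictory examples yield a contradiction. No bound is placed on the size of the programs.

Time bounds below are for fixed $k$. They hold for a fixed formalism, and also for standard formalisms with any number of target fluents, since they only require that $q(H)$ be computable in polynomial time.

**Proposition 4.** (*Correspondence*) *A formalism has a Horn translation of arity $k$ iff its degree is at most $k$. In that case $\Pi$ is such a translation, it can be computed in polynomial time, and*
$$H\text{ is a solution}\iff \mathrm{Out}(H)\models\Pi(\mathcal E).$$
*For $k=1$ this is a bijection between the solutions and all the models of $\Pi(\mathcal E)$.*

*Proof.* 1. ($\Leftarrow$) The clause with head $\mathit{out}(S_j)$ is false in $Z$ exactly when $j$ is the first index with $\mathit{out}(S_j)\notin Z$. Hence
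$$Z\models\Pi(q,y)\iff q[Z]=y.\tag{1}$$
Also $q[\mathrm{Out}(H)]=q(H)$. These two facts give both conditions of Definition 8 and the stated equivalence. The lists are computed by Proposition 2b. For $k=1$, every set of symbols is $\mathrm{Out}(H)$ for exactly one $H$.

2. ($\Rightarrow$) Fix $L$, $q$ and a nonempty family $\mathcal H$ of hypotheses. By Proposition 2a it suffices to find a pure set of size at most $k$. If $q$ is constant on $\mathcal H$, take $\emptyset$. Otherwise put
$$Z_y=\bigcap\{\mathrm{Out}(H)\mid H\in\mathcal H,\ q(H)=y\}.$$
Horn models are closed under nonempty intersections, so $Z_y$ is a model of the program of $(q,y)$. Therefore $Z_0\ne Z_1$, and some $\mathit{out}(S)$ lies in $Z_y\setminus Z_{1-y}$ for some $y$. The set $S$ is contained in no member of value $y$ and in some member of value $1-y$. So it is pure. ■

**Corollary 1.** (*Exact Induction*) *In degree 1, existence of a solution is decidable in polynomial time. If there is one, there is a greatest one. The greatest solution and an inclusion-minimal solution are computable in polynomial time, and all solutions can be listed with polynomial delay.*

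*Proof.* The greatest solution corresponds to the least model. For a minimal one, go through the symbols once, adding each as a fact if the program stays satisfiable. The added symbols form a maximal model. To list all models, branch on each symbol by adding it as a fact or forbidding it by a constraint, and prune the unsatisfiable branches. ■

**Corollary 2.** (*Prediction*) *Let the degree be at most $k$, and let examples be labelled by some $H^*\subseteq L$. Used online, the method makes at most $N_k$ mistakes. Given*
$$m\ge\varepsilon^{-1}\bigl(N_k\ln2+\ln(1/\rho)\bigr)$$
*independent examples from any distribution, its error is at most $\varepsilon$ with probability at least $1-\rho$. In particular $\Phi$ is efficiently predictable.*

*Proof.* The program always has the model $\mathrm{Out}(H^*)$, and its least model grows with the evidence. By (1), after a mistake the old least model is no longer a model, so the growth is strict. This can happen at most $N_k$ times.

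The second claim is the Occam argument [7]. By (1), the predictor fits the sample. There are at most $2^{N_k}$ predictors, and one with error above $\varepsilon$ fits the sample with probability at most $\exp(-\varepsilon m)$. ■

Neither bound depends on the length of the narratives or of their gaps. For $k=1$ the predictor is an ordinary set of laws, namely the greatest solution. The bound of $N$ mistakes is then optimal for deterministic predictors: the laws $f\leftarrow a_i$ realize every labelling of $N$ one-step narratives.

**Proposition 5.** (*Joint Induction*) *Let all sets $\mathrm{Pre}(e)$ be empty, with any number of target fluents and any missing observations of them.*

*a) Every priority formalism has degree 1, so Corollaries 1 and 2 apply with $k=1$.*

*b) In a priority formalism, a solution can be found or excluded in polynomial time even if $L$ is not listed and consists of all laws of some given types, with preconditions of any length.*

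*c) Part (b) also holds in the strict formalism if failure is forbidden in every narrative, the contexts are complete, and one action is performed per step.*

*Proof.* a) Consider a word function whose atom $p$ is a literal on $f$. For $t=n,\dots,1$, list the cell at $t$ of the winner of $f$ and then that of its complement, omitting types that do not exist. Give a cell the value 1 iff its literal is $p$. End with the initial truth value of $p$. This 1-list is correct because the last effect on $f$ persists. Apply Proposition 3.

b) For every step $t$ of the evidence, every action performed there and every given type, form the law whose precondition consists of all context literals at $t-1$. These laws form a set $L_0$ of polynomial size.

In any solution, replace each law $r$ by the laws of $L_0$ with its type and action that were formed at steps where $r$ is enabled. Their preconditions include that of $r$, so together they are enabled exactly where $r$ is. No word $u(H)$ changes. It therefore suffices to apply Corollary 1 to $L_0$.

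c) Choose any winners, and apply (b) to the examples on literals. A strict solution is also a priority solution, because it meets no conflict. Conversely, take a priority solution within $L_0$. Two laws of $L_0$ enabled at the same step have the same body. Delete each law for a losing literal whose body also occurs in a law of the solution for the corresponding winner. The states are unchanged and no conflict remains. ■

Part (b) covers the problem of [1] with its whole hypothesis language, so the efficiency of [1, Corollary 1] extends to incomplete narratives. In that special case the rejection program amounts to two conditions:

- Reject every law enabled at a step where $\bar e$ is observed.
- For each observed $e(t)$, $t\ge1$, keep some law enabled at one of the steps $s+1,\dots,t$, where $s$ is the last earlier situation with $\bar e$ observed. If there is no such situation, take $s=0$, or omit the condition if $e(0)$ is observed.

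This recovers Otero's examples on change and adds the case of an unobserved initial value. That case is needed in [1, Proposition 3]. If the only observation is $e(1)$, the empty hypothesis solves the monotonic problem given there, but not the nonmonotonic one.

## 4 Example

Take the Yale Shooting domain with the target fluent $ld$ (loaded), which wins conflicts, and the actions load $l$, shoot $s$ and wait $w$. For each action $a$ the candidates are $a^+=(ld\leftarrow a)$ and $a^-=(\neg ld\leftarrow a)$. Two narratives start from $\neg ld$ and are observed only at their ends. After $l,w$ the gun is loaded, and after $l,s,w$ it is not.

The lists of Proposition 5 give three clauses for each narrative:
$$\begin{aligned}
\mathit{out}(w^-)&\leftarrow\mathit{out}(w^+).\\
\mathit{out}(l^-)&\leftarrow\mathit{out}(w^+),\mathit{out}(w^-),\mathit{out}(l^+).\\
\bot&\leftarrow\mathit{out}(w^+),\mathit{out}(w^-),\mathit{out}(l^+),\mathit{out}(l^-).\\[4pt]
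\mathit{out}(w^+)&\leftarrow.\\
\mathit{out}(s^+)&\leftarrow\mathit{out}(w^+),\mathit{out}(w^-).\\
\mathit{out}(l^+)&\leftarrow\mathit{out}(w^+),\mathit{out}(w^-),\mathit{out}(s^+),\mathit{out}(s^-).
\end{aligned}$$
The least model rejects $w^+,w^-,s^+$, and the only other model also rejects $l^-$. The solutions are
$$\{l^+,s^-\}\qquad\text{and}\qquad\{l^+,l^-,s^-\}.$$
They behave identically, as $l^-$ is always overridden.

The method has deduced that shooting unloads the gun, although no change from loaded to unloaded was observed. Induction of one effect at a time accepts $\{l^+\}$ for $ld$ and $\emptyset$ for $\neg ld$. Run together, these answers contradict the second narrative.

## 5 Extended Monotonic Method

When preconditions mention derived fluents, single laws may no longer suffice as symbols. We now determine when tuples of bounded size do.

Call two words $u,u'$ *equivalent* if the same atoms are true in $d\cdot uw$ and $d\cdot u'w$, for every state $d$ and word $w$. This relation respects concatenation, and words that induce the same map on $D$ are equivalent. The classes therefore form a finite monoid $M$, computable by automaton minimization. Let $\eta(u)$ be the class of $u$. By inertia, the letter $\emptyset$ is mapped to the identity.

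**Definition 9** (*Absorption*) $\Phi$ is absorbing if $\eta(vuv)=\eta(v)$ whenever $u\subseteq v$ and $\eta(v)$ is idempotent.

In words, a partial execution of a routine leaves no trace when it is placed between two full executions. The property is decidable, since the pairs $(\eta(u),\eta(v))$ with $u\subseteq v$ form the submonoid of $M\times M$ generated by the pairs coming from single letters.

Absorption strengthens the identity that defines the class **DA** of monoids [8]. The proof below adapts the alphabet induction used for that class, and its connection with decision lists [9], to letters ordered by inclusion.

**Proposition 6.** (*Correspondence Extended*) *$\Phi$ has finite degree, and hence a Horn translation, iff it is absorbing.*

*Proof.* 1. ($\Rightarrow$) Let the degree be $k$, and let $u\subseteq v$ with $\eta(v)$ idempotent. Fix $d,p,w$ and put $W=v^{k+3}w$. In a $k$-list for the corresponding word function, let $S$ be the first set contained in $W$. It misses one of the $k+1$ inner copies of $v$. Replace that copy by $u$ to obtain $W'$.

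Since $S\subseteq W'\subseteq W$, the list has the same value on $W$ and $W'$. These words are equivalent to $vw$ and $vuvw$, respectively. As $d,p,w$ were arbitrary, $\eta(vuv)=\eta(v)$.

2. ($\Leftarrow$) Let $\Gamma$ be a nonempty set of letters closed under subsets. Call a word over $\Gamma$ *full* if every maximal letter of $\Gamma$ occurs in it. Put $m=|M|$. We first prove that if $\alpha$ and $\beta$ are each a concatenation of $m$ full words, then
$$\eta(\alpha w\beta)=\eta(\alpha\beta)\qquad\text{for all }w\in\Gamma^*.\tag{2}$$

Let $v$ be full with $\iota=\eta(v)$ idempotent. Every letter of a nonempty $w\in\Gamma^*$ is a subset of a letter of $v$. Inserting letters $\emptyset$ into $w$ thus gives an equivalent word contained in $v^{|w|}$. By absorption,
$$\iota x\iota=\iota\qquad\text{for all }x\in\eta(\Gamma^*),$$
the case of the empty word being trivial. If $\kappa$ is another idempotent represented by a full word, then $\kappa=\kappa\iota\kappa$, and so
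$$\iota x\kappa=(\iota x\kappa\iota)\kappa=\iota\kappa.\tag{3}$$

Two of the $m+1$ prefixes of $\alpha$ that end at boundaries of its full factors have the same class. Hence $\alpha=\alpha_1v\alpha_2$ with $v$ full and $\eta(\alpha_1v)=\eta(\alpha_1)$. If $\iota$ is an idempotent power of $\eta(v)$, then $\eta(\alpha)=\eta(\alpha_1)\iota\eta(\alpha_2)$. In the same way $\eta(\beta)=\eta(\beta_1)\kappa\eta(\beta_2)$. By (3),
$$\eta(\alpha w\beta)=\eta(\alpha_1)\,\iota\kappa\,\eta(\beta_2).$$
This does not depend on $w$, which proves (2).

Next we compute the class of a factor known to lie in $\Gamma^*$, using questions "$\sigma\subseteq u_t$?" for nonempty letters $\sigma$. We use recursion on $|\Gamma|$ and count only the positive answers. For $\Gamma=\{\emptyset\}$ no question is needed.

Otherwise, scan from the left for the first occurrence of each maximal letter $\sigma$. For such a letter the question tests equality, so the scans receive at most $|\Gamma|$ positive answers. There are two outcomes.

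- Some maximal $\sigma$ does not occur. Then the factor is over $\Gamma\setminus\{\sigma\}$, which is closed under subsets, and one recursive call finishes the computation.
- All of them occur. Then the shortest full prefix is $w'\sigma$, with $\sigma$ known and $w'$ over $\Gamma\setminus\{\sigma\}$. Compute its class by one recursive call, and cut it off.

Repeat this on the remainder, $m$ times from the left and then symmetrically $m$ times from the right, stopping if the first outcome occurs. If all $2m$ cuts succeed, (2) allows us to ignore the middle. Multiply the classes of the pieces in order.

The number of positive answers is at most $Y_{|\Gamma|}$, where $Y_1=0$ and $Y_j=2m(j+Y_{j-1})$. Each question concerns at most $|T|$ cells, and $\eta(u)$ determines the value of every word function on $u$. Propositions 2c and 3 bound the degree by $\max\{1,|T|\,Y_{2^{|T|}}\}$. ■

For standard formalisms there is a much smaller bound. Call a target fluent *reversible* if both its literals are in $E$. Say that $e\in E$ *reads* a fluent if $\mathrm{Pre}(e)$ contains a literal on it.

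**Definition 10** (*Simple Declarations*) A mode declaration is simple if each reversible fluent is either not read at all, or read only by one of its own two literals.

Evidence in the strict formalism is *failure-free* if $H^*$ reaches $\mathit{fail}$ in none of its narratives.

**Proposition 7.** (*Derived Preconditions*) *Consider a simple declaration in which $r$ target fluents are read. For a suitable choice of winners, its priority formalism has degree at most $r+1$. Consequently, failure-free evidence in the strict formalism can be predicted with at most $N_{r+1}$ mistakes, and with the sample bound of Corollary 2. The time is polynomial for fixed $r$, whatever the number of target fluents.*

*Proof.* For each reversible fluent choose a winner that does not read it. Strict and priority runs coincide in the absence of failure, so only the degree needs proof. We compute any word function by questions on single cells, with at most $r+1$ positive answers. Propositions 2c and 3 then apply.

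Let $R$ be the set of fluents that are read and are not reversible. The guard of a type on a fluent $f$ mentions only $R\cup\{f\}$. Each fluent of $R$ has at most one literal in $E$, and once true this literal stays true. Scan the steps forwards. For each such literal that is not yet true, ask for its cells at the current step whose guards hold, stopping at a positive answer. This determines the history of $R$ with at most $|R|$ positive answers.

Let the atom of the word function be on $f$. If $f\in R$, we are done. Otherwise retain those cells on $f$ whose guard, restricted to $R$, holds at the preceding situation. The other cells on $f$ have no effect.

Suppose that $f$ is read. Then it is reversible and $|R|\le r-1$. If $e$ is its winner, $f$ can occur in a guard only as the literal $e$ in a type for $\bar e$. Find the first situation $t_0$ at which $f$ has a value. Either $t_0=0$, or it is found with one positive answer by scanning forwards through the retained cells whose guards do not mention $f$. If there is no such situation, we are done.

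Discard the cells with $e$ in their guard at steps $t\le t_0$, since they have no effect. At later steps, the guard literal $e$ may be ignored. Indeed, if $e$ does not hold then $\bar e$ does, and causing $\bar e$ again neither changes the value nor blocks the winner.

Whether or not $f$ is read, the retained cells now act unconditionally. Scan them backwards, asking for the cells of the winner first at each step. The first positive answer gives the final value of $f$. If there is none, the initial value persists. In total there are at most $r+1$ positive answers. ■

The bound is attained. Let $E=\{g_1,\dots,g_r,f\}$ and $\mathrm{Pre}(f)=\{g_1,\dots,g_r\}$, with the other sets empty. From the all-false state, $f$ can be made true, but only by words with at least $r+1$ cells. The first set of a list contained in such a word must itself make $f$ true. Thus every finite degree occurs.

## 6 Limits of the Method

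We now show that, for each formalism, exact induction is intractable beyond degree 1 unless P = NP, and prediction is conditionally intractable beyond finite degree.

**Definition 11** (*Square Condition*) $\Phi$ satisfies the square condition if, for every word function $g$, word $z$ and distinct cells $c,c'\notin z$,
$$g(z\cup\{c\})=g(z\cup\{c'\})=b\quad\text{implies}\quad g(z\cup\{c,c'\})=b.$$

This is decidable. The cells of a violation occupy at most two positions, and each of the at most three remaining stretches can be replaced by an equivalent word shorter than $|M|$. Hence it suffices to check words of length at most $3|M|$.

The first part of the next proof is a form of the known connection between 1-decision lists and Horn functions [10].

**Proposition 8.** (*Hardness of Exact Induction*) *$\Phi$ has degree 1 iff it satisfies the square condition. For every other fixed formalism, existence of a solution is NP-complete.*

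*Proof.* 1. In a 1-list, the first set contained in $U\cup U'$ is also the first set for $U$ or for $U'$. So degree 1 implies the square condition.

Conversely, assume the condition and let $g$ be a word function. We claim that $g(U)=g(U')=b$ implies $g(U\cup U')=b$. Choose a counterexample, for either value of $b$, with the smallest symmetric difference. Put $z=U\cap U'$, $P=U\setminus z$ and $Q=U'\setminus z$. Both $P$ and $Q$ are nonempty, and by the square condition we may suppose $|P|\ge2$.

Split $P$ into nonempty sets $P_1,P_2$. By minimality, $z\cup P_1$ and $z\cup P_2$ cannot both have value $1-b$, since their union is $U$. Say $g(z\cup P_1)=b$. Minimality applied to $z\cup P_1$ and $U'$ gives $g(z\cup P_1\cup Q)=b$. Applied to this set and $U$, it gives $g(U\cup U')=b$, a contradiction.

Now take a family on which $g$ is not constant. By the claim, the union of its members of value $y$ has value $y$. The two unions therefore differ, and a cell in only one of them forms a pure set. Propositions 2a and 3 give degree 1.

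2. Membership in NP is immediate. For hardness we reduce from satisfiability of CNF formulas in which every clause is all positive or all negative, which is NP-complete [11].

Fix a violation $g,z,b$ of the square condition, with $c=(t,\tau)$ and $c'=(t',\tau')$. For each variable $i$ take context fluents $x_i,x_i'$ and candidates
$$r_i=(\tau\leftarrow a,x_i),\qquad r_i'=(\tau'\leftarrow a,x_i').$$
All examples use the initial state, atom and length of $g$, with action $a$ at every step. Given sets $X,X'$ of variables, make $x_i$ true at $t-1$ for $i\in X$, and $x_i'$ true at $t'-1$ for $i\in X'$. All other context values are false. The examples are as follows.

| for each | known effects | $X$ | $X'$ | label |
|---|---|---|---|---|
| variable $i$ | $z$ | $\{i\}$ | $\{i\}$ | $b$ |
| positive clause on the variables $I$ | $z\cup\{c'\}$ | $I$ | $\emptyset$ | $1-b$ |
| negative clause on the variables $I$ | $z\cup\{c\}$ | $\emptyset$ | $I$ | $1-b$ |

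The first kind fails if $H$ contains both $r_i$ and $r_i'$, and holds if it contains exactly one. The second holds iff $H$ contains some $r_i$ with $i\in I$. The third holds iff it contains some $r_i'$ with $i\in I$.

A solution thus gives a satisfying assignment, in which $i$ is true iff $r_i\in H$. A satisfying assignment gives a solution, consisting of $r_i$ for its true variables and $r_i'$ for its false ones. ■

This explains the role of priority in Proposition 5a. In the strict formalism take $r_i=(f\leftarrow a,x_i)$ and $r_i'=(\neg f\leftarrow a,x_i')$, with one-step narratives and no known effects. Let the first kind of example only forbid failure. Let the other two record a change to $f$ and to $\neg f$, respectively. The same argument proves NP-completeness. Prediction from failure-free evidence still takes at most $N$ mistakes, by Proposition 7.

**Proposition 9.** (*Hardness of Prediction*) *If some formalism that is not absorbing is efficiently predictable, then decision trees, and DNF formulas with $n$ variables and $\lfloor\log_2n\rfloor$ terms, are PAC learnable in polynomial time. The reduction uses one action per step, complete contexts, no known effects, and at most one context literal per law.*

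*Proof.* Take $u_0\subseteq v_0$ such that $\iota=\eta(v_0)$ is idempotent and $x_0=\eta(v_0u_0v_0)\ne\iota$. Choose $\omega\ge1$ with $x_0^\omega$ idempotent, and put
$$u=(v_0u_0v_0)^{\omega+1},\qquad v=v_0^{3(\omega+1)},\qquad x=\eta(u)=x_0^{\omega+1}.$$
Then $u\subseteq v$, $\eta(v)=\iota$, $\iota x=x\iota=x$, and $x^{1+i\omega}=x$ for all $i\ge0$.

Moreover $x\ne\iota$. Otherwise $x_0^\omega=x^\omega=\iota$, whence $x_0=\iota x_0=x_0^{\omega+1}=\iota$. So there are $d,w,p$ such that $p$ has different values in $d\cdot uw$ and $d\cdot vw$.

Let $C_1,\dots,C_J$ be conjunctions on $n$ Boolean variables, which we take as context fluents. To an assignment $\xi$ associate the query $q_\xi$ with initial state $d$, atom $p$ and constant context $\xi$. Its narrative has $J$ blocks of $|v|$ steps followed by $|w|$ steps, with a different action $a_t$ at each step. Let $H^*$ consist of

- $\tau\leftarrow a_t$, for each cell $(t,\tau)$ of $u^Jw$;
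- $\tau\leftarrow a_t,\bar\lambda$, for each cell $(t,\tau)$ of $v^Jw\setminus u^Jw$ in block $i$ and each literal $\lambda$ of $C_i$.

Under $H^*$, block $i$ spells $u$ if $C_i$ is true and $v$ otherwise. Let $j$ be the number of true conjunctions. The whole word is equivalent to $vw$ if $j=0$, and to $uw$ if $j\in\{1,1+\omega,1+2\omega,\dots\}$.

Given a DNF formula with $s$ terms, list the conjunction of each nonempty set of terms, once if the set has odd size and $\omega-1$ times if it has even size. If no term is true, then $j=0$. If $h\ge1$ terms are true, then
$$j=2^{h-1}+(\omega-1)(2^{h-1}-1)=1+\omega(2^{h-1}-1).$$
Hence $q_\xi(H^*)$ is the value of the formula at $\xi$, up to a fixed negation. For $s=\lfloor\log_2n\rfloor$ we have $J\le\omega n$.

Given a decision tree with at most $J$ leaves, use the conjunctions of its accepting paths, padded to $J$ with contradictory conjunctions. At most one of them is true, and the same conclusion follows.

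Let $L$ contain all laws on the actions $a_t$ with at most one context literal. Both $L$ and $q_\xi$ are computable in polynomial time from $\xi$ and the size bound, without knowing the target. An efficient predictor therefore learns the target. ■

We use the following *local generator assumption*. For every constant $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with this property. Choose a uniform secret in $\{0,1\}^n$, and $n^s$ independent uniform $k$-tuples of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the values of $P$ on the indexed secret bits from uniform bits with advantage above $1/3$.

Daniely and Vardi [12, Theorem 3.1] prove that, under this assumption, DNF formulas with $n$ variables are not efficiently PAC learnable for any number of terms that tends to infinity with $n$.

**Corollary 3.** (*Trichotomy*) *Every fixed formalism belongs to exactly one of the following classes, and it is decidable to which.*

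1. *It satisfies the square condition. Solutions correspond one-to-one to the models of the rejection program, exact induction takes polynomial time, and prediction takes at most $N$ mistakes.*
2. *It is absorbing but violates the square condition. Existence of a solution is NP-complete. There is a Horn translation of some arity $k$, which predicts in polynomial time with at most $N_k$ mistakes.*
3. *It is not absorbing. Existence of a solution is NP-complete, and there is no Horn translation of any arity. Under the local generator assumption it is not efficiently predictable by any method.*

*Proof.* The square condition implies degree 1, and hence absorption. Decidability was shown after Definitions 9 and 11. The rest follows from Propositions 4, 6, 8 and 9, Corollaries 1 and 2, and the theorem just quoted. ■

For ordinary action laws, the boundary of prediction is exactly that of Definition 10.

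**Corollary 4.** *Under the local generator assumption, the strict formalism of a fixed mode declaration is efficiently predictable from failure-free evidence iff the declaration is simple.*

*Proof.* One direction is Proposition 7. If the declaration is not simple, there are two cases.

a) A literal $\lambda$ of a reversible fluent lies in $\mathrm{Pre}(e)$, with $e$ on another fluent. Let
$$v_0=\{\lambda\}\,\{\bar\lambda\}\,\{(e,\{\lambda\})\}\,\{\bar\lambda\},$$
and obtain $u_0$ by emptying the second letter. The net effect of $v_0$ is to set $\bar\lambda$, while that of $u_0$ is to set $\bar\lambda$ and $e$.

b) Both literals of a reversible fluent $f$ read $f$. The letter $\sigma=\{(f,\{\neg f\}),(\neg f,\{f\})\}$ exchanges the two values of $f$. Let $v_0=\sigma\sigma$ and $u_0=\sigma\emptyset$.

In each case the pair violates absorption, and none of its letters ever causes complementary literals. Apply the reduction of Proposition 9 with $w$ empty and a complete initial state, which in case (a) contains $\bar e$. The resulting evidence is failure-free. ■

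All three classes occur in the Yale Shooting domain, where shooting causes $\mathit{dead}$ if $ld$ holds. If $ld$ is always observed and used as context, the degree is 1. If it must be derived and the gun can only be loaded, the degree is 2. If the gun can also be unloaded, the degree is infinite.

## 7 Related Work and Discussion

The idea of removing inertia by a monotonic correspondence is Otero's [1], and he later carried it to indirect effects [13]. General nonmonotonic learners such as XHAIL [14] can induce initiation and termination together, without a polynomial time guarantee. Law, Russo and Broda [15] determine the complexity of general answer set induction, whereas Corollary 3 classifies each inertial semantics separately. OLED [2] gains efficiency by learning clauses separately from annotated consecutive time points, and gives up soundness. For the same inertia axioms, Proposition 5 shows that soundness, completeness and polynomial time are compatible even across gaps, when the evidence is noise-free and preconditions are given.

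In planning, the closest work we know is that of Amir and Chang [16]. For actions without conditional effects, they maintain in polynomial time a formula describing all models consistent with partial observations, and they query it with a SAT solver. They also treat executability conditions and more general observations. Our programs allow conditional effects and are Horn, so in degree 1 the extraction of a solution is polynomial too. Mordoch et al. [17] learn conditional effects with a safety guarantee from fully observed trajectories.

The algebraic tools come from work on **DA** [8], [9]. Gavaldà, Tesson and Thérien [18] relate such classes of monoids to the learning of an unknown expression or program. In our problem the sequence of steps is supplied by each example and the set of laws is unknown, so each example has its own decision list. The use of tuples to avoid an NP-hard consistency problem follows Pitt and Valiant [19], who learn $k$-term DNF by $k$-CNF. The dichotomy in Proposition 8 is in the style of Schaefer's theorem [20].

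The classification has three restrictions. It concerns a fixed finite state space, although the numbers of actions, context fluents, laws and steps are unbounded, and Propositions 5 and 7 also allow any number of target fluents. The general NP-hardness proof uses known effects and a prescribed set of candidates. Finally, the guarantees for prediction assume noise-free labels.

## References

1. Otero, R.P.: Induction of the effects of actions by monotonic methods. In: Proc. ILP 2003, LNAI 2835. (2003) 299–310
2. Katzouris, N., Artikis, A., Paliouras, G.: Online learning of event definitions. Theory and Practice of Logic Programming 16 (2016) 817–833
3. Guijarro, D., Lavín, V., Raghavan, V.: Monotone term decision lists. Theoretical Computer Science 259 (2001) 549–575
4. Rivest, R.L.: Learning decision lists. Machine Learning 2 (1987) 229–246
5. Blum, A.: Rank-r decision trees are a subclass of r-decision lists. Information Processing Letters 42 (1992) 183–185
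6. Dowling, W.F., Gallier, J.H.: Linear-time algorithms for testing the satisfiability of propositional Horn formulae. Journal of Logic Programming 1 (1984) 267–284
7. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters 24 (1987) 377–380
8. Tesson, P., Thérien, D.: Diamonds are forever: the variety DA. In: Semigroups, Algorithms, Automata and Languages. World Scientific (2002)
9. Gavaldà, R., Thérien, D.: Algebraic characterizations of small classes of Boolean functions. In: Proc. STACS 2003, LNCS 2607. (2003)
10. Eiter, T., Ibaraki, T., Makino, K.: Decision lists and related Boolean functions. Theoretical Computer Science 270 (2002) 493–524
11. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979), problem LO2
12. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: Proc. COLT 2021. arXiv:2101.08303
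13. Otero, R.P.: Induction of the indirect effects of actions by monotonic methods. In: Proc. ILP 2005, LNAI 3625. (2005) 279–294
14. Ray, O.: Nonmonotonic abductive inductive learning. Journal of Applied Logic 7 (2009) 329–340
15. Law, M., Russo, A., Broda, K.: The complexity and generality of learning answer set programs. Artificial Intelligence 259 (2018) 110–146
16. Amir, E., Chang, A.: Learning partially observable deterministic action models. Journal of Artificial Intelligence Research 33 (2008) 349–402
17. Mordoch, A., Scala, E., Stern, R., Juba, B.: Safe learning of PDDL domains with conditional effects. In: Proc. ICAPS 2024
18. Gavaldà, R., Tesson, P., Thérien, D.: Learning expressions and programs over monoids. Information and Computation 204 (2006) 177–209
19. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. Journal of the ACM 35 (1988) 965–984
20. Schaefer, T.J.: The complexity of satisfiability problems. In: Proc. STOC 1978. 216–226
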